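\documentclass[12pt]{amsart}
\usepackage{lmodern,amsmath,amssymb}
\def\Er{{\mathbb E}}
\def\Pr{{\mathbb P}}
\def\Rr{{\mathbb R}}
\def\Zr{{\mathbb Z}}
\def\Ac{{\mathcal A}}
\def\Bc{{\mathcal B}}
\def\Fc{{\mathcal F}}
\def\Gc{{\mathcal G}}
\def\Lc{{\mathcal L}}
\def\Rc{{\mathcal R}}
\def\Sc{{\mathcal S}}
\def\one{{\rm \bf 1}}
\def\dist{\operatorname{dist}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}
\title[Expansion with Independent Sequences]{Expansion with Independent Sequences:\\ Kolmogorov Systems are Orthogonal Sums of Bernoulli Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $T$ be a Kolmogorov automorphism of a standard probability space and let $\Ac$ be a proper invariant sub sigma algebra that cannot be enlarged without adding entropy. On the same space we construct i.i.d.\ sequences, pairwise independent and each independent of $\Ac$, such that for every square integrable $X$ the difference $X-\Er[X\mid\Ac]$ is the sum of the centred conditional expectations of $X$ given these sequences. For ergodic $T$, both the Kolmogorov property and the entropy condition on $\Ac$ are necessary. In particular the centred $L^2$ space of a Kolmogorov automorphism is an orthogonal sum of centred $L^2$ spaces of Bernoulli factors, and any two nontrivial Kolmogorov automorphisms have such decompositions with isomorphic pieces. For an ergodic $T$ without the Kolmogorov property the expansion holds relative to the Pinsker algebra.
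\end{abstract}
\maketitle

\section{Notation and Preliminaries}

Throughout, $T$ is an ergodic automorphism of a standard probability space $(\Omega,\Fc,\Pr)$. Sigma algebras are taken modulo null sets and $\Vert\cdot\Vert$ is the norm of $L^2$. A \emph{factor} is a sub sigma algebra $\Sc$ with $T^{-1}\Sc=\Sc$. A \emph{process} is a sequence $Z=(Z_t)_{t\in\Zr}$ with $Z_t=Z_0\circ T^t$, with values in a standard Borel space. A \emph{noise} is a process with independent terms, and a \emph{Bernoulli factor} is a factor generated by a noise. We ask the following question. Given a factor $\Ac\ne\Fc$, are there Bernoulli factors $\Bc_k$ such that $\Ac,\Bc_1,\Bc_2,\ldots$ are pairwise independent and
\begin{equation}\label{main}
X=\Er[X\mid\Ac]+\sum_{k\ge1}\big(\Er[X\mid\Bc_k]-\Er[X]\big)\quad\text{for every }X\in L^2\,?
\end{equation}
The series is orthogonal and converges in $L^2$. Vector valued $X$ can be treated coordinate by coordinate, with the same $\Bc_k$.

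The question is suggested by the work of Delbaen and Majumdar \cite{DM1}. They regard $\Ac$ as a source of bias, look for the variable independent of $\Ac$ that is nearest to $X$, and reduce this to a passage from uncorrelated to independent variables. In \cite{DM2}, for a conditionally atomless space without dynamics, they write $X-\Er[X\mid\Ac]$ as a series of variables independent of $\Ac$. Delbaen \cite{Del} applies this to martingales. When the data form a time series, however, independence of one variable at a time does not remove the bias. If $S$ and $\xi$ are independent noises of fair signs, then each $Y_t=(\xi_t,\xi_{t-1}S_t)$ is independent of $S$, and yet the process $Y$ determines $S$. In \eqref{main} the whole trajectory of each term is independent of $\Ac$ and of the trajectory of any other term. Moreover the terms depend linearly on $X$.

For trivial $\Ac$ the question continues an old line of work. Wold's theorem expands a purely nondeterministic sequence in uncorrelated innovations, and Wiener \cite{Wiener} wanted to write such a sequence as a nonlinear function of independent ones. A single noise is not enough, since Ornstein \cite{OrnK} found Kolmogorov automorphisms that are not Bernoulli. The closest positive results that we know are the following. By Sinai \cite{Sinai}, positive entropy gives a nontrivial Bernoulli factor. By Smorodinsky and Thouvenot \cite{ST}, three Bernoulli factors generate $\Fc$ when the entropy is finite and positive. This concerns the generated sigma algebra and not the linear span. By \cite[Corollary 2.25]{Encl}, an ergodic $T$ is Kolmogorov exactly when a Markov operator with dense range intertwines a Bernoulli shift with $T$. None of these statements gives an orthogonal decomposition. A model for \eqref{main} is the plane over a field with $n$ elements. Its $n+1$ families of parallel lines are pairwise independent partitions, and they span all centred functions because $(n+1)(n-1)=n^2-1$. We have to obtain the same situation without any algebraic structure.

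To state the answer we write $H$ for Shannon entropy, $H(p)$ for the entropy of a $p$-coin, and $h(\Sc\mid\Ac)$ for the Kolmogorov--Sinai entropy of $\Sc\vee\Ac$ relative to $\Ac$. Inside $h$ a process stands for the factor it generates. The Pinsker algebra $\Pi$ is the largest factor of entropy zero, and $T$ is a \emph{Kolmogorov automorphism} if $\Pi$ is trivial. We call a factor $\Ac$ \emph{saturated} if $h(\Sc\mid\Ac)>0$ for every strictly larger factor $\Sc$. By the chain rule, $\Pi$ is the smallest saturated factor.

We prove in Theorem \ref{solution} that \emph{the answer is yes if and only if $T$ is a Kolmogorov automorphism and $\Ac$ is saturated}. The noises can be taken two-valued, and they live on $\Omega$ itself, however small the entropy of $T$. For any ergodic $T$ and any saturated $\Ac\ne\Fc$ the same construction gives
\begin{equation}\label{rel}
X=\Er[X\mid\Ac]+\sum_{k\ge1}\big(\Er[X\mid\Pi\vee\Bc_k]-\Er[X\mid\Pi]\big)\quad\text{for every }X\in L^2.
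\end{equation}
In the last section we show that any two nontrivial Kolmogorov automorphisms can be cut into the same pieces.

The noises are constructed in finite batches. The part of a given variable that is not yet spanned is first filtered so that its shifts are almost orthonormal. It is then spread over $N$ new noises, each biased by an amount of order $N^{-1/2}$. Sampling without replacement makes these noises exactly pairwise independent, and Carath\'eodory's theorem keeps their joint entropy small. All this needs finite range dependence, which the weak Pinsker theorem provides up to a parameter process of small entropy.

We say that $\Sc$ \emph{splits over} $\Sc'$ if $\Sc=\Sc'\vee\sigma(B)$ for a noise $B$, possibly constant, that is independent of $\Sc'$. We use three known theorems. The first two hold in any ergodic system, and the entropies may be infinite.

\begin{theorem}[{Austin \cite[Theorem A]{Austin}}]\label{austin}
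If $\Ac\subset\Sc$ are factors and $\delta>0$, then $\Sc$ splits over a factor $\Sc'\supset\Ac$ with $h(\Sc'\mid\Ac)<\delta$.
\end{theorem}

\begin{theorem}[{Thouvenot \cite{Thou}, see also \cite{DP}; Ornstein \cite{Orn}}]\label{thou}
If $\Sc$ splits over $\Sc'$, then so does every factor between $\Sc'$ and $\Sc$. Noises of equal entropy generate isomorphic systems.
\end{theorem}

\begin{theorem}[Marton \cite{Marton}]\label{marton}
Let $\lambda$ be a law on a finite set $A$ and let $\mu$ be a law on $A^L$, with Kullback--Leibler divergence $\kappa$ from $\lambda^{\otimes L}$. There is a coupling of $\mu$ and $\lambda^{\otimes L}$ in which the expected proportion of unequal coordinates is at most $\sqrt{\kappa/(2L)}$.
\end{theorem}

Put $d(W,W')=\Pr[W_0\ne W'_0]$. Besides the chain rule, we use that $h(\,\cdot\mid\Ac)$ is continuous along increasing sequences of factors, and that it is $d$-continuous on processes with a fixed finite alphabet. The next lemma is the usual iteration of Theorem \ref{austin}, compare \cite{Ben}.

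\begin{lemma}\label{down}
Let $\Ac\subset\Sc$ be factors with $\Ac$ saturated. There are factors $\Sc_n$ decreasing to $\Ac$ such that $\Sc$ splits over each $\Sc_n$ and $h(\Sc_n\mid\Ac)<1/n$.
\end{lemma}
{\bf Proof} Apply Theorem \ref{austin} to $\Sc$ to get $\Sc_1$, then to $\Sc_1$ to get $\Sc_2$, and so on. The first $n$ noises together form a noise independent of $\Sc_n$. The intersection of the $\Sc_n$ has entropy zero relative to $\Ac$, so it equals $\Ac$.\hfill$\Box$

\section{Realisation of Pair Distributions}

For $0<p<1$ let $\nu_p$ be the two-point law with mean $0$ and variance $1$ that gives mass $p$ to its positive value.

\begin{lemma}\label{urn}
Let $\pi=\nu_p^{\otimes L}$, let $x\in\Rr^L$, and let $K$ be a symmetric $L\times L$ matrix with $0\le K\le\theta\,\mathrm{Id}$, where $\theta<1$. For all large $N$ there are random vectors $Y^1,\ldots,Y^N$, any two of which have the following joint density with respect to $\pi\otimes\pi$:
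\begin{equation}\label{pair}
1+\frac{\langle x,y+y'\rangle}{\sqrt N}+\frac{\langle x,y\rangle\langle x,y'\rangle-\langle y,Ky'\rangle}{N}.
\end{equation}
In particular each of them has density $1+\langle x,y\rangle/\sqrt N$ and mean $x/\sqrt N$.
\end{lemma}
{\bf Proof} On the finite support $\Sigma$ of $\pi$ put
\begin{gather*}
\mu(y)=\pi(y)\big(1+\langle x,y\rangle/\sqrt N\big),\qquad \kappa(y,y')=\pi(y)\pi(y')\langle y,Ky'\rangle,\\
\Delta=N(\operatorname{diag}\mu-\mu\otimes\mu)-(N-1)\kappa.
\end{gather*}
Suppose that $(n_y)_{y\in\Sigma}$ are nonnegative random integers with sum $N$, mean $N\mu$ and covariance $\Delta$. Put $n_y$ copies of each $y$ in an urn and draw all of them without replacement. Two different draws have the law
$$
\frac{\Er[n_yn_{y'}-\one_{\{y=y'\}}n_y]}{N(N-1)}=\mu(y)\mu(y')-\frac{\kappa(y,y')}{N},
$$
which is \eqref{pair}. It remains to find the $n_y$.

The quadratic form of $\Delta/N$ at a function $u$ on $\Sigma$ tends to $\operatorname{Var}_\pi u-\langle\hat u,K\hat u\rangle$, where $\hat u=\int y\,u(y)\,d\pi$. By Bessel's inequality this is at least $(1-\theta)\operatorname{Var}_\pi u$. Delete one point $y_0$ of $\Sigma$ and denote the restrictions by $\mu',\Delta'$. Then $\Delta'/N$ has a positive definite limit. For large $N$ we can therefore define
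$$
\xi=N\mu'+(\Delta'-\tfrac14\mathrm{Id})^{1/2}\varepsilon,
$$
where $\varepsilon$ is a vector of independent fair signs. Round the coordinates of $\xi$ independently by the following rule, known in quantisation as triangular dither. A number $i+s$ with $i\in\Zr$ and $|s|\le\frac12$ goes to $i\pm1$ with probabilities $\frac12(\frac12\pm s)^2$, and to $i$ otherwise. The error has mean $0$ and variance $\frac14$ whatever $s$ is. Hence the rounded vector $(n_y)_{y\ne y_0}$ has mean $N\mu'$ and covariance $\Delta'$. Define $n_{y_0}$ so that the sum is $N$. As $\mu$ has mass one and the rows of $\Delta$ sum to zero, the full vector has the required moments. Finally $n_y=N\pi(y)+O(\sqrt N)$ with a deterministic bound, so $n_y\ge0$ for large $N$.\hfill$\Box$

The next lemma shows that pair distributions can be realised with little entropy. The underlying dimension count is familiar from the construction of small sample spaces \cite{KM}.

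\begin{lemma}\label{thin}
Fix $N\ge2$, $\ell\ge1$, $0<p\le1/6$ and $\delta>0$. The following holds for all large $Q$, with $M=Q\ell$. Let $Y^1,\ldots,Y^N$ be random words in $\{0,1\}^M$ in which every letter is $1$ with probability at most $2p$. Suppose that the restrictions of $(Y^1,\ldots,Y^N)$ to the $Q$ consecutive intervals of length $\ell$ are independent. Then there is a joint law of entropy at most $M(2H(3p)+\delta)$ which gives every pair $(Y^m,Y^{m'})$ its original distribution.
\end{lemma}
{\bf Proof} Let $E$ be the set of words with at most $3pM$ ones, so that $\log|E|\le MH(3p)$. By Chebyshev's inequality the probability $\beta$ that some $Y^m$ is not in $E$ is at most $N/(p^2Q)$. Write the joint law as $(1-\beta)\mu_1+\beta\mu_2$, with $\mu_1$ carried by $E^N$. By Carath\'eodory's theorem we can replace $\mu_1$ by a law with the same pair marginals and at most $N^2|E|^2$ atoms. The new mixture has entropy at most
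$$
\log2+2\log N+2MH(3p)+\beta NM\log 2,
$$
which is small enough for large $Q$.\hfill$\Box$

\section{Local Codes and a Transport Problem}\label{codes}

A \emph{code} is a map between two-sided sequences whose output at $t$ is a fixed Borel function of the input on $[t-r,t+r]$. The finite number $r$ is its \emph{radius}. We write $x_J$ for the restriction of a sequence $x$ to $J$. A \emph{uniform} noise has terms uniform on $[0,1]$. It can be split, letter by letter, into several independent ones. We need a standard marker lemma.

\begin{lemma}\label{mark}
For $M\ge1$ and $\delta>0$ there is a code of a uniform noise $V$ that marks the left ends of disjoint intervals of length $M$, which cover a given site with probability greater than $1-\delta$.
\end{lemma}
{\bf Proof} Call $t$ a peak if $V_t>V_s$ whenever $0<|s-t|\le R$. From each peak lay consecutive intervals to the right, at most $R'$ of them, stopping before one would contain the next peak. Peaks have density $1/(2R+1)$. As $R'\to\infty$, the probability of not being covered therefore decreases to a limit that is at most $M/(2R+1)$.\hfill$\Box$

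In the rest of this section and in Section \ref{constr}, the factor $\Ac\ne\Fc$ is saturated. By Lemma \ref{down} we can fix a factor $\Gc_0\neq\Fc$ such that $\Ac\subset\Gc_0$, $h(\Gc_0\mid\Ac)<\infty$, and $\Fc$ splits over $\Gc_0$. Put
$$
h_*=h(\Fc\mid\Gc_0)\in(0,\infty].
$$
We work in the product of the system $\Gc_0$ with countably many independent uniform noises. This product is ergodic. One of these noises is \emph{fresh} if it has not been used before, and only finitely many will have been used at any stage. We return to $\Omega$ at the very end.

\begin{definition}
A frame consists of a factor $\Rc\supset\Pi$ and two noises $\hat C,U$, the three being independent, such that $\Sc=\Rc\vee\sigma(\hat C)$ satisfies
$$
\Ac\subset\Sc\subset\Gc_0\subset\Sc\vee\sigma(U).
$$
It comes with a finite valued $\Rc$-measurable process $\alpha$, and with a noise $C$ obtained by applying a finite valued function to each letter of $\hat C$. We put $\gamma=(\alpha,C)$. The law $\lambda$ of $C_0$ is supposed to charge every letter of its alphabet.
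\end{definition}

Unless we say otherwise, codes take $(\alpha,C,U)$ as input. We write $\Pr_a$ and $\Er_a$ when $\alpha$ is replaced by a fixed sequence $a$, and $\Pr_{a,c}$ and $\Er_{a,c}$ when $C$ is also replaced by a fixed sequence $c$. This makes sense for \emph{all} sequences $a,c$ over the two alphabets. Evaluated at $a=\alpha$ and $c=C$, these expectations are the conditional expectations given $\Rc$ and given $\Sc$ respectively.

\begin{definition}
A scheme is a frame together with a code $W$ that has finitely many two-valued coordinates. Some of these, $Z^1,\ldots,Z^k$, are distinguished, and they satisfy the following conditions.
\begin{enumerate}
\item[(S1)] Under every $\Pr_{a,c}$ the sequence $Z^i$ is i.i.d., with a law that does not depend on $(a,c)$.
\item[(S2)] Under every $\Pr_a$ the sequences $Z^1,\ldots,Z^k$ are pairwise independent.
\item[(S3)] For each $i$ there is a code $\Psi_i$ such that, under every $\Pr_{a,c}$, the pair $(Z^i,U)$ has the law of $(Z^i,\Psi_i(a,c,Z^i,V))$, where $V$ is a uniform noise independent of $Z^i$.
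\end{enumerate}
A code $g$ with finitely many real values is residual if $\Er_{a,c}[g_t]=0$ and $\Er_a[g_t\mid Z^i]=0$ for all $a,c,i,t$.
\end{definition}

By (S1) and (S2), the $Z^i$ are noises and $\Ac,Z^1,\ldots,Z^k$ are pairwise independent. Condition (S3) says that conditioning on one $Z^i$ creates no long range dependence. We may refine $\alpha$ and $C$, or append fresh noises to $U$, without affecting these conditions. After a suitable refinement, a given finite valued $\Sc\vee\sigma(U)$-measurable process is approximated in $d$, as closely as we wish, by a code.

We shall have to change the frame. Suppose that $\Sc=\Sc'\vee\sigma(B)$ and $\Sc'=\Rc'\vee\sigma(\hat C')$ are splittings with $\Ac\subset\Sc'$ and $\Pi\subset\Rc'$, and let $V$ be fresh. Then $\Rc'$, $\hat C'$ and $U'=(U,B,V)$ form a frame, for any choice of $\alpha',C'$. A \emph{substitution} is such a frame together with a code $\tilde\gamma=(\tilde\alpha,\tilde C)$ of $(\alpha',C',B,V)$, with values in the alphabet of $\gamma$, such that
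\begin{equation}\label{sub}
\text{under every }\Pr_{a'},\ \tilde C\text{ is i.i.d.\ with law }\lambda\text{ and independent of }\tilde\alpha.
\end{equation}
It turns an old code $f$ into the new code $\tilde f=f(\tilde\alpha,\tilde C,U)$. If $f$ has radius $r$ then $d(f,\tilde f)\le(2r+1)\,d(\gamma,\tilde\gamma)$.

\begin{lemma}\label{keep}
A substitution turns a scheme into a scheme, with the same laws in {\rm (S1)}, and it turns residual codes into residual codes.
\end{lemma}
{\bf Proof} Under $\Pr_{a',c'}$, conditioning on $(B,V)$ fixes $\tilde\gamma$ and leaves the law of $U$ unchanged. This gives (S1) and $\Er_{a',c'}[\tilde g_t]=0$. It also shows that $\tilde Z^i$ is independent of $(B,V)$. For (S3) we can therefore draw $(B,V)$ anew, compute $\tilde\gamma$, and apply $\Psi_i$. Under $\Pr_{a'}$, conditioning on $\tilde\alpha=a$ gives $(\tilde C,U)$ the law that $(C,U)$ has under $\Pr_a$, by \eqref{sub}. Since the laws in (S1) do not depend on $a$, this gives (S2). It also gives $\Er_{a'}[\tilde g_t\mid\tilde\alpha,\tilde Z^i]=0$.\hfill$\Box$

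The proof of the next lemma is a local version of Ornstein's argument that noises are finitely determined, in the form given to it by Marton.

\begin{lemma}\label{deep}
For every finite interval $I$ and every $\eta>0$ there is a substitution such that $d(\gamma,\tilde\gamma)<\eta$ and, for all words $x$,
\begin{align*}
\big\Vert\Pr[\tilde\gamma_I=x\mid\Sc']-\Pr[\gamma_I=x\mid\Ac]\big\Vert&<\eta,\\
\big\Vert\Pr[\tilde\gamma_I=x\mid\Rc']-\Pr[\gamma_I=x\mid\Pi]\big\Vert&<\eta.
\end{align*}
\end{lemma}
{\bf Proof} Let $\delta>0$. Apply Lemma \ref{down} to $\Ac\subset\Sc$ to choose $\Sc'$, and then to $\Pi\subset\Sc'$ to choose $\Rc'$. By reverse martingale convergence we can arrange that $h(\Rc')<\delta$ and that both inequalities hold with $\gamma$ for $\tilde\gamma$ and $\eta/2$ for $\eta$. It now suffices to obtain \eqref{sub} with $d(\gamma,\tilde\gamma)=o(1)$. Here $o(1)$ tends to zero with $\delta$, at a rate that depends only on $\lambda$ and the alphabet of $\gamma$.

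Since $\gamma$ is $\Sc$-measurable, we can choose $\alpha',C'$ and a code $\bar\gamma=(\bar\alpha,\bar C)$ of $(\alpha',C',B)$ with $d(\gamma,\bar\gamma)<\delta$. Let $r$ be its radius. Let $J$ be an interval of length $L$ and let $J^+$ be its $r$-neighbourhood. As $h(\alpha')<\delta$, we can fix $L$ so large that $H(\alpha'_{J^+})\le\delta L$ and $r\le\delta L$. With $\Theta=(\bar\alpha_J,\alpha'_{J^+})$, Fano's inequality gives
\begin{align*}
LH(\lambda)=H(C_J\mid\alpha_J)&\le H(\Theta\mid\alpha_J)+H(\bar C_J\mid\Theta)+H(C_J\mid\bar C_J)\\
&\le H(\bar C_J\mid\Theta)+L\,o(1).
\end{align*}
The conditional law of $\bar C_J$ given $\Theta$ thus has, from $\lambda^{\otimes L}$, the expected divergence
$$
-H(\bar C_J\mid\Theta)-L\,\Er[\log\lambda(\bar C_0)]=L\,o(1).
$$
This conditional law is the law of $\bar C_J$ given $\bar\alpha_J$ under $\Pr_{a'}$, which is defined for every word $a'_{J^+}$. We couple it with $\lambda^{\otimes L}$ by Theorem \ref{marton}. Using one additional uniform variable we obtain a word $\tilde C_J$ which, under every $\Pr_{a'}$, has law $\lambda^{\otimes L}$ and is independent of $\bar\alpha_J$. By Jensen's inequality, the expected proportion of sites where $\tilde C_J$ and $\bar C_J$ differ is $o(1)$.

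Use a part of $V$ and Lemma \ref{mark} to lay down disjoint translates of $J^+$ that cover a site with probability greater than $1-\delta$. On the corresponding translates of $J$ put $\tilde\alpha=\bar\alpha$ and construct $\tilde C$ as above, with another part of $V$. At all other sites let $\tilde\alpha$ be a fixed letter and draw $\tilde C$ independently from $\lambda$. Given $a'$ and the positions of the intervals, different intervals use independent inputs. Hence \eqref{sub} holds, and $d(\gamma,\tilde\gamma)=o(1)$.\hfill$\Box$

\section{Necessary Conditions for a Solution}

We recall a classical fact, valid in any ergodic system, with its short proof.

\begin{lemma}\label{zero}
Let $\Ac\subset\Ac'$ be factors with $h(\Ac'\mid\Ac)=0$. A noise that is independent of $\Ac$ is independent of $\Ac'$. In particular every noise is independent of $\Pi$.
\end{lemma}
{\bf Proof} It is enough to treat a finite valued noise $Z$. By the chain rule, $h(Z\mid\Ac')=h(\sigma(Z)\vee\Ac'\mid\Ac)\ge h(Z\mid\Ac)=H(Z_0)$. Hence each $Z_t$ is independent of $\Ac'\vee\sigma(Z_s,s<t)$.\hfill$\Box$

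If $\Bc_j$ and $\Bc_k$ are independent Bernoulli factors, their join is Bernoulli, so $\Pi,\Bc_j,\Bc_k$ are independent. It follows that the terms of \eqref{rel} are orthogonal whenever $\Pi\subset\Ac$ and $\Ac,\Bc_1,\Bc_2,\ldots$ are pairwise independent.

\begin{proposition}\label{nec}
Let a factor $\Ac\ne\Fc$ and Bernoulli factors $\Bc_k$ be pairwise independent. If \eqref{main} holds, then $\Ac$ is saturated and $T$ is a Kolmogorov automorphism. If $\Pi\subset\Ac$ and \eqref{rel} holds, then $\Ac$ is saturated.
\end{proposition}
{\bf Proof} Let $\Ac'\supset\Ac$ have relative entropy zero and take $X\in L^2(\Ac')$. By Lemma \ref{zero} all terms of the series vanish, in either case. So $X=\Er[X\mid\Ac]$, and $\Ac$ is saturated. In particular $\Pi\subset\Ac$.

Now assume \eqref{main}. Since $\Ac\neq\Fc$, some $\Bc_j$ carries a bounded centred variable $v\ne0$. Let $u$ be bounded, centred and $\Pi$-measurable. Then $\Er[uv\mid\Ac]=u\,\Er[v]=0$. Also $\Er[uv\mid\Bc_k]=0$ for every $k$, because $u$ is independent of $\Bc_j\vee\Bc_k$. Hence $\Vert u\Vert\,\Vert v\Vert=\Vert uv\Vert=0$, and $\Pi$ is trivial.\hfill$\Box$

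\section{The Construction of the Solution}\label{constr}

We return to the setting of Section \ref{codes}. We first show how to add a batch of noises to a scheme.

\begin{lemma}\label{add}
Let $w$ be a residual code of a scheme. Suppose that for some $\theta<1$ all the matrices $K^a=(\Er_a[w_sw_t])_{s,t\in\Zr}$ are at most $\theta\,\mathrm{Id}$. Let $0<p<1$ and $\delta>0$. For all large $N$ we can append fresh noises to $U$ and add distinguished coordinates $Y=(Y^1,\ldots,Y^N)$ with law $\nu_p$, so that the result is a scheme and the following hold.
\begin{enumerate}
\item[(i)] $\Er_{a,c}[Y^m_t\mid U]=\rho\,w_t/\sqrt N$ for all $a,c,m,t$, with a constant $\rho\in(1-\delta,1]$. Here $U$ is the old noise.
\item[(ii)] If $p\le1/6$, then $h(Y\mid\alpha,w)<2H(3p)+\delta$.
\end{enumerate}
\end{lemma}
{\bf Proof} Let $r$ bound the radii of $w$ and of the $\Psi_i$. A \emph{cell} is an interval of length $\ell=L+4r$, and its \emph{core} consists of the $L$ middle sites. Fix $L$ with $L/\ell>1-\delta/2$. On a core $J$, the vector $w_J$ and its covariance matrix $K^a_J$ take only finitely many values. So for large $N$ Lemma \ref{urn} applies to all of them, and each letter of the resulting vectors is positive with probability at most $2p$.

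Take fresh noises $V^1,V^2$. With $V^1$ and Lemma \ref{mark} we lay down disjoint intervals of length $M=Q\ell$, called \emph{rows}, which miss a given site with probability $\beta<\delta/2$. The numbers $Q$ and $\beta$ are specified at the end. We cut each row into $Q$ cells. A \emph{piece} is a row or a single uncovered site.

Given $a,c,U,V^1$, we define a law for $Y$ on each piece. On a core $J$ we use Lemma \ref{urn} with $x=w_J$ and $K=K^a_J$. At a site outside the cores we use $\nu_p^{\otimes N}$. On a row we take the product of these laws and, if $p\le1/6$, replace it by the law given by Lemma \ref{thin}, with $\delta/3$ for $\delta$. We then sample $Y$ on each piece, using the value of $V^2$ at its first site. This defines a code. Lemma \ref{thin} preserves pair distributions, so (i) holds with $\rho=(1-\beta)L/\ell$.

To verify (S1) and (S2) we condition on $V^1$ and look at a finite union of pieces. Given also $a,c,U$, the density of $(Y^m,Y^{m'})$ is the product over the cores $J$ of the expressions \eqref{pair}, with $x=w_J$ and $K=K^a_J$. The density of $Y^m$ alone is
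\begin{equation}\label{single}
\prod_J\big(1+\langle w_J,y_J\rangle/\sqrt N\big).
\end{equation}
We average these densities in three ways.
\begin{enumerate}
\item Under $\Pr_{a,c}$ the vectors $w_J$ are independent and centred. So \eqref{single} averages to $1$, which is (S1).
\item Under $\Pr_a$ they are independent and centred, with covariance $K^a_J$. So the pair density averages to $1$, and $Y^m,Y^{m'}$ are independent.
\item Under $\Pr_a$ we condition on an old sequence $Z^i$. By (S1), $C$ is still i.i.d., and by (S3) we may replace $U$ by $\Psi_i(a,C,Z^i,V)$. Then $w_J$ depends on $(C,V)$ only through its restriction to the cell of $J$. Hence the $w_J$ are conditionally independent. They are conditionally centred because $w$ is residual. So \eqref{single} averages to $1$ again, and $Y^m$ is independent of $Z^i$.
\end{enumerate}

Condition (S3) for an old $Z^i$ is obtained by drawing $V^1,V^2$ anew. For $Y^m$, the first of the three computations shows that $V^1$ is independent of $Y^m$ under $\Pr_{a,c}$. Given $V^1$, the restrictions of $(Y^m,U,V^2)$ to different pieces are independent, and the law of each depends only on $(a,c)$ on that piece. We can therefore draw $V^1$ anew, and then draw $(U,V^2)$ on each piece from its conditional law given $Y^m$ on that piece. This is a code, because pieces have bounded length.

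Finally let $p\le1/6$. The positions of the rows form a process of entropy at most $H(1/M)$. Given these positions, $\alpha$ and $w$, the restrictions of $Y$ to the pieces have the laws chosen above. Therefore
$$
h(Y\mid\alpha,w)\le H(1/M)+2H(3p)+\delta/3+\beta N\log2.
$$
With $N$ fixed, we take $Q$ large and $\beta$ small, and (ii) follows.\hfill$\Box$

For a process $W$ with distinguished coordinates $Z^i$ we consider the linear space
$$
\Lc(W)=L^2(\Ac)+\sum_i L^2(\Pi\vee\sigma(Z^i)).
$$
The products $u\,\psi(Z^i_I)$, with $u\in L^\infty(\Pi)$ and $I$ finite, span a dense subspace of $L^2(\Pi\vee\sigma(Z^i))$. Consequently a strict inequality $\dist(X,\Lc(W))<\eta$ survives small changes of $X$ in $L^2$ and of $W$ in $d$.

\begin{proposition}\label{step}
Let $W$ be a scheme and let $X$ be the indicator of an event in $\Gc_0\vee\sigma(W)$. Let $0<p<1$ and $\eta>0$. For all large $N$ there is a scheme $(W^*,Y)$ in which $W^*$ has the same alphabet, distinguished coordinates and laws in {\rm (S1)} as $W$, in which $Y$ consists of $N$ new distinguished coordinates with law $\nu_p$, and for which
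$$
d(W,W^*)<\eta,\qquad\dist\big(X,\Lc(W^*,Y)\big)<\eta.
$$
If $p\le1/6$, then moreover $h(Y\mid\Gc_0\vee\sigma(W^*))<2H(3p)+\eta$.
\end{proposition}
{\bf Proof} \emph{Step 1: the residual.} We find a scheme $W^*$, obtained from $W$ by a substitution, and a residual code $g$ of it, such that
\begin{equation}\label{open}
\begin{gathered}
d(W,W^*)<\eta,\qquad h(g\mid\Gc_0\vee\sigma(W^*))<\eta/2,\\
\dist\big(X-g_0,\Lc(W^*)\big)<\eta/2.
\end{gathered}
\end{equation}
After refining $\alpha$ and $C$, we choose a code $f$ with values in $\{0,1\}$ such that $\Vert X-f_0\Vert<\eta/2$ and $h(f\mid\Gc_0\vee\sigma(W))<\eta/2$. Any code close enough to the process generated by $X$ will do. By (S3) there are a finite interval $I$ and functions $\psi_0,\ldots,\psi_k$ with
$$
\Er_{a,c}[f_0]=\psi_0((a,c)_I),\qquad \Er_{a,c}[f_0\mid Z^i]=\psi_i((a,c)_I,Z^i_I).
$$
Make a substitution. Under $\Pr_{a'}$ the sequence $\tilde Z^i$ is independent of $\tilde\gamma$, so
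\begin{align*}
\Er_{a',c'}[\tilde f_0]&=\sum_x\Pr_{a',c'}[\tilde\gamma_I=x]\,\psi_0(x),\\
\Er_{a'}[\tilde f_0\mid\tilde Z^i]-\Er_{a'}[\tilde f_0]&=\sum_x\Pr_{a'}[\tilde\gamma_I=x]\,\big(\psi_i(x,\tilde Z^i_I)-\psi_0(x)\big).
\end{align*}
These expressions depend on finitely many letters of $a',c',\tilde Z^i$. Hence
$$
g_t=\tilde f_t-\Er_{a',c'}[\tilde f_t]-\sum_{i}\big(\Er_{a'}[\tilde f_t\mid\tilde Z^i]-\Er_{a'}[\tilde f_t]\big)
$$
is a finite valued code, and $\tilde f-g$ is $\Gc_0\vee\sigma(\tilde W)$-measurable. The code $g$ is residual by (S1) and (S2), which make $C',\tilde Z^1,\ldots,\tilde Z^k$ pairwise independent under $\Pr_{a'}$.

Replace the probabilities in the first sum over $x$ by $\Pr[\gamma_I=x\mid\Ac]$, and those in the second by $\Pr[\gamma_I=x\mid\Pi]$. The results belong to $\Lc(\tilde W)$. Lemma \ref{deep} therefore lets us make $\dist(\tilde f_0-g_0,\Lc(\tilde W))$ as small as we wish, together with $d(f,\tilde f)$ and $d(W,\tilde W)$. This gives \eqref{open} with $W^*=\tilde W$.

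\emph{Step 2: the filter.} We drop the primes from the present frame and prepare a second substitution. Let $r$ be the radius of $g$, let $b>0$ bound $|g_0|$, and put $\Lambda=(4r+1)b^2$. We have $\Er_{a,c}[g_sg_t]=0$ for $|s-t|>2r$. For any substitution, the matrix
$$
\Gamma=\Gamma^{a'}=\big(\Er_{a'}[\tilde g_s\tilde g_t]\big)_{s,t\in\Zr}
$$
is the average of the matrices $(\Er_{a,c}[g_sg_t])$ over the law of $\tilde\gamma$. It therefore has the same band width, and $0\le\Gamma\le\Lambda\,\mathrm{Id}$.

Put $\tau=\eta^2/36$. By approximating $(u+\tau)^{-1/2}$ uniformly we find a polynomial $q$ and a number $\theta<1$ with
$$
u\,q(u)^2\le\theta,\qquad u-u^2q(u)^2\le2\tau\qquad\text{for }0\le u\le\Lambda.
$$
Let $D=\Gamma q(\Gamma)$. There are an integer $n$ and a finite interval $I$ such that $D_{0t}=0$ for $|t|>n$, and each remaining $D_{0t}$ is a polynomial in the numbers $\Pr_{a'}[\tilde\gamma_I=x]$. Neither $n$, nor $I$, nor these polynomials depend on the substitution. Let $D^*_t$ be the value of the same polynomial at the variables $\Pr[\gamma_I=x\mid\Pi]$. It is bounded and $\Pi$-measurable. By Lemma \ref{deep} we can choose the substitution so that, with $D$ evaluated at $a'=\alpha'$,
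\begin{equation}\label{coef}
\sum_{|t|\le n}\Vert D_{0t}-D^*_t\Vert^2<\tau,
\end{equation}
and so that \eqref{open} still holds for the substituted codes. We denote these again by $W^*$ and $g$. By Lemma \ref{keep}, $g$ is still residual.

\emph{Step 3: the new noises.} Put $w=q(\Gamma)g$. The matrix $q(\Gamma)$ has finite band width and its entries depend locally on $a'$ alone. So $w$ is a residual code, and its covariance is $\Gamma q(\Gamma)^2\le\theta\,\mathrm{Id}$. We apply Lemma \ref{add} with $\delta=\min(\eta/2,\tau/\Lambda)$ and put
$$
G_t=\frac1{\sqrt N}\sum_{m=1}^NY^m_t.
$$
By (S1) and (S2) the $G_t$ are orthonormal under $\Pr_{a'}$. By (i) we have $\Er_{a'}[g_0G_t]=\rho\,\Er_{a'}[g_0w_t]=\rho D_{0t}$. Since $D^2\le\Gamma\le\Lambda\,\mathrm{Id}$, it follows that
$$
\Er_{a'}\Big[\Big(g_0-\sum_tD_{0t}G_t\Big)^2\Big]=(\Gamma-D^2)_{00}+2(1-\rho)(D^2)_{00}\le4\tau.
$$
Both $D_{0t}$ and $D^*_t$ are $\Rc'$-measurable. Conditional orthonormality and \eqref{coef} thus give
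$$
\Big\Vert g_0-\sum_{|t|\le n}D^*_tG_t\Big\Vert\le3\sqrt\tau=\eta/2.
$$
The sum belongs to $\Lc(W^*,Y)$, so \eqref{open} gives the required bound for $X$. Finally $w$ is a function of $\alpha'$ and $g$, and $\alpha'$ is $\Gc_0$-measurable. For $p\le1/6$ we get
$$
h(Y\mid\Gc_0\vee\sigma(W^*))\le h(g\mid\Gc_0\vee\sigma(W^*))+h(Y\mid\alpha',w)<2H(3p)+\eta,
$$
as claimed.\hfill$\Box$

We can now prove the main result.

\begin{theorem}\label{solution}
Let $T$ be an ergodic automorphism of a standard probability space $(\Omega,\Fc,\Pr)$ and let $\Ac\ne\Fc$ be a saturated factor. There are two-valued noises $Z^1,Z^2,\ldots$ on $\Omega$ such that $\Ac$ and the factors $\Bc_k=\sigma(Z^k)$ are pairwise independent and \eqref{rel} holds.

Consequently, for a factor $\Ac\ne\Fc$ of an ergodic automorphism $T$, the problem \eqref{main} has a solution if and only if $T$ is a Kolmogorov automorphism and $\Ac$ is saturated.
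\end{theorem}
{\bf Proof} A \emph{test} $F$ consists of an event from a fixed countable algebra generating $\Gc_0$, and of finitely many conditions of the form ``coordinate number $i$ takes its larger (or its smaller) value at time $t$''. Let $F(W)$ be the indicator that the event occurs and that $W$ meets the conditions. We put $F(W)=0$ if $W$ lacks one of the coordinates involved. List the tests as $F_1,F_2,\ldots$, each occurring infinitely often. Take numbers $h_j<h_*$ that increase to $h_*$.

We construct schemes $W^j$ with $h(W^j\mid\Gc_0)<h_*$. The scheme $W^1$ has no coordinates, and its frame consists of $\Rc=\Gc_0$ and constant noises. Given $W^j$, we apply Proposition \ref{step} to $X=F_j(W^j)$, with parameters $p_j$, $\eta_j\le2^{-j}$ and $N_j$. If $p_j$ and $\eta_j$ are small enough, the entropy of the new scheme relative to $\Gc_0$ is still below $h_*$. We then append finitely many coordinates of the form $\one_{\{V_t\le s\}}$, with fresh noises $V$, which are not distinguished. They can add any finite amount of entropy. In this way we obtain a scheme $W^{j+1}$ with
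\begin{equation}\label{stage}
h_j<h(W^{j+1}\mid\Gc_0)<h_*,\qquad\dist\big(F_j(W^j),\Lc(W^{j+1})\big)<2^{-j}.
\end{equation}
There is $\delta_j>0$ such that \eqref{stage} remains true when $W^{j+1}$ is replaced by any process with the same alphabet at distance at most $\delta_j$. At all later stages $i>j$ we also require $\eta_i\le2^{-i}\delta_j$.

By the Borel--Cantelli lemma each coordinate converges almost surely. Let $W^\infty$ be the family of all limits, let $Z^1,Z^2,\ldots$ be the distinguished ones, and put $\Gc=\Gc_0\vee\sigma(W^\infty)$. Independence is preserved under almost sure limits. Hence the $Z^k$ are noises, and $\Ac,Z^1,Z^2,\ldots$ are pairwise independent. By the choice of the $\eta_i$, the inequalities \eqref{stage} hold with $W^{j+1}$ replaced by the corresponding coordinates of $W^\infty$. The entropy bounds then give $h(\Gc\mid\Gc_0)=h_*$.

For each test $F$ we have $F(W^j)\to F(W^\infty)$ in $L^2$. The last inequality in \eqref{stage} therefore puts $F(W^\infty)$ in the closure of $\Lc(W^\infty)$. These indicators span a dense subspace of $L^2(\Gc)$. With the orthogonality noted after Lemma \ref{zero}, we obtain
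\begin{equation}\label{sum}
L^2(\Gc)=L^2(\Ac)\oplus\bigoplus_{k\ge1}\Big(L^2(\Pi\vee\sigma(Z^k))\ominus L^2(\Pi)\Big).
\end{equation}

It remains to return to $\Omega$. Our product space splits over $\Gc_0$, so $\Gc$ does as well, by Theorem \ref{thou}. The complementary noise has entropy $h_*$, as does the complementary noise of $\Gc_0$ in $\Fc$. By the second part of Theorem \ref{thou} there is an isomorphism between the systems $\Gc$ and $\Fc$ which is the identity on $\Gc_0$, and hence on $\Ac$ and $\Pi$. It carries the $Z^k$ to $\Omega$ and turns \eqref{sum} into \eqref{rel}.

If $\Pi$ is trivial, then \eqref{rel} is \eqref{main}. The converse is Proposition \ref{nec}.\hfill$\Box$

\section{The Case of a Trivial Sigma Algebra}

The trivial factor is saturated exactly when $T$ is a Kolmogorov automorphism. Write $L^2_0$ for the centred variables in $L^2$. Two sigma algebras are independent exactly when their spaces $L^2_0$ are orthogonal, so Theorem \ref{solution} characterises the Kolmogorov property. The construction also leaves enough freedom to compare two systems.

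\begin{theorem}\label{pieces}
An ergodic automorphism of a nontrivial standard probability space is a Kolmogorov automorphism if and only if
$$
L^2_0(\Fc)=\bigoplus_{k\ge1}L^2_0(\Bc_k)
$$
for some Bernoulli factors $\Bc_k$. Any two nontrivial Kolmogorov automorphisms, whatever their entropies, have such decompositions $(\Bc_k)$ and $(\Bc'_k)$ in which $\Bc_k$ and $\Bc'_k$ are isomorphic systems for every $k$. For a Kolmogorov automorphism of infinite entropy, every $\Bc_k$ can be generated by a noise of fair signs.
\end{theorem}
{\bf Proof} The first statement is Theorem \ref{solution} for trivial $\Ac$. For the second we run the two constructions side by side. Stage $j$ works for every sufficiently small $p_j$ and then for every sufficiently large $N_j$, so we can use the same values in both. The noises $Z^k$ then have the same law in the two systems. If the entropy is infinite, then $h_*=\infty$ and the upper entropy bound in \eqref{stage} is automatic. We may then take $p_j=1/2$ at every stage.\hfill$\Box$

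\begin{remark}{\rm Let $(X_t)$ be a square integrable, strictly stationary sequence whose remote past $\bigcap_n\sigma(X_t,t\le-n)$ is trivial. Its shift is a Kolmogorov automorphism, so
$$
X_t=\Er[X_0]+\sum_{k\ge1}\varphi_k\big((Z^k_{t+s})_{s\in\Zr}\big),
$$
where the $Z^k$ are pairwise independent i.i.d.\ sequences, each a stationary function of $X$. Thus the representation by a function of one noise, which fails in general, holds for a sum of pairwise independent such functions. Our functions are two-sided. We do not know whether they can be chosen causal.}
\end{remark}

\begin{remark}{\rm Independence in pairs cannot be improved to independence in triples. Suppose that $\Bc_1$ and $\Bc_2$ in Theorem \ref{pieces} carry nonzero bounded centred variables $v_1$ and $v_2$. The product $v_1v_2$ is nonzero, centred, and orthogonal to $L^2(\Bc_1)$ and to $L^2(\Bc_2)$. It is therefore correlated with some third $\Bc_k$.}
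\end{remark}

\end{document}
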